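# Demographic noise sustains long-range order and arbitrary Boolean dynamics in high-gain excitatory-inhibitory networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic excitatory-inhibitory model of Zankoc, Fanelli, Ginelli and Livi is studied at fixed patch volume, with no system-size expansion. For every volume outside a locally finite set, we find a large gain and a tuned coupling, arbitrarily far below the deterministic instability, for which the stationary state on sufficiently good regular bipartite expanders has long-range anti-phase order. For a second such choice of parameters, made once and for all, undirected networks of bounded degree iterate any prescribed Boolean circuit, for a time exponential in the number of nodes per gate. In both cases the rate equations have a single equilibrium, uniform and linearly stable, and the linear noise approximation predicts exponentially decaying correlations. The signals are small and the degrees large, but neither depends on the size of the network.

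---

Neural and genetic circuits coordinate distant sites and process information through excitatory and inhibitory feedback. Their constituents come in finite numbers, and the resulting demographic noise can excite quasi-cycles and quasi-patterns around a stable equilibrium [1–3]. These are usually analysed in the linear noise approximation (LNA), where they are Gaussian fluctuations. Simulations and mean-field arguments point to stronger effects. Small copy numbers create new states in autocatalytic reactions [4], external noise can order an extended system [5], and input fluctuations sustain a low-activity phase in sparse neural networks [6].

Zankoc, Fanelli, Ginelli and Livi [7] introduced a minimal network of excitatory-inhibitory patches. From the LNA and simulations, they argued that noise generates anti-phase correlations across arbitrarily large networks. They also conjectured that such patterns could serve to process information. Later work on the model concerns amplification along directed chains [8] and additional species [9]. Universal computation is known for stochastic reaction networks whose reactions are designed for the task [10], and for symmetric networks that already compute without noise [11,12]. Those results do not cover a model whose reactions are fixed and whose rate equations have a single, stable equilibrium.

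In this Letter we prove that both proposals of [7] can be realized in the unmodified model, at high gain and large bounded degree. The mechanism lies beyond the LNA. Because populations are integers, the mean response of a patch to its neighbours has sharp steps, and a group of patches tuned to one step acts as a relay. We treat first an isolated patch, then two groups of patches, and finally a complex network. Proofs are in the appendices.

**The model and its deterministic limit.** Node $i$ of a finite, undirected, unweighted network has degree $k_i\ge1$ and state $Z_i=(X_i,Y_i)$, the numbers of its excitatory and inhibitory individuals. Put $w(x,y)=x-y$ and $w_i=w(Z_i)$. The *field* $m_i$ is the average of $w$ over the neighbours of $i$. Each individual dies at rate one. The two species are born at rates $Vf(s_x)$ and $Vf(s_y)$, where $f(s)=1/(1+e^{-s})$ and

$$s_x=r\Big(\frac12-\frac{Y_i}V\Big)+\frac{Dk_i}V(m_i-w_i),\qquad s_y=r\Big(\frac{X_i}V-\frac12\Big)+\frac{Dk_i}V(m_i-w_i).\tag{1}$$

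Here $V$ is the volume, $r$ the gain and $D$ the coupling. The chain has a unique stationary law.

The rate equations are $\dot x_i=-x_i+f(s_x)$ and $\dot y_i=-y_i+f(s_y)$, with $Z_i=V(x_i,y_i)$ in (1). Their uniform state $x_i=y_i=1/2$ loses stability at $D_c=(r+16/r)/(2\|\Gamma\|)$, where $\Gamma$ is the network Laplacian [7]. We call the parameters *$\varepsilon$-subcritical* if $4Dk_{\max}\le\varepsilon r$. This implies $D\le\varepsilon D_c$.

**Proposition 1.** *Let the parameters be $\varepsilon$-subcritical with $\varepsilon\le1/2$.*

1. *The uniform state is the only equilibrium, and all its Jacobian eigenvalues have real part $-1$.*
2. *In the LNA, the stationary covariance of $w$ at two nodes a distance $d\ge1$ apart is at most $V\varepsilon^d$ in modulus.*
3. *Every deterministic solution has $\limsup_{t\to\infty}\max_i|x_i-y_i|\le2(4Dk_{\max}+3)/r$.*

**From an isolated patch to a relay.** Write $V=2(j+\theta)$, with $j\ge0$ an integer and $0<\theta<1$. For a node of degree $k$ set $\gamma=Dk/V$ and $L=\theta r/(Dk)$. In state $(x,y)$ and field $m$, (1) becomes

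$$\frac{s_x}\gamma=\frac L\theta(j+\theta-y)+m-x+y,\qquad \frac{s_y}\gamma=\frac L\theta(x-j-\theta)+m-x+y.\tag{2}$$

For large $\gamma$, each birth is essentially on or off. This motivates the chains $Q_{A,B}$, for $j<A,B\le\infty$. In them individuals die at rate one, and births occur at rate $V$ on the sets

$$X:\ \{y<j\}\cup\{y=j,\ x<A\},\qquad Y:\ \{x>j\}\cup\{x=j,\ y\ge B\}.$$

Let $F$ be the stationary mean of $w$ for $Q_{\infty,\infty}$. Call $V$ *admissible* if it is not an even integer and $2F\notin\mathbb Z$. By Lemma 1(e) below, all volumes outside a locally finite set are admissible. Put $J=\lceil2F\rceil$ and $g=\operatorname{dist}(2F,\mathbb Z)/4$.

For a large integer $M$ define two reference chains, each with a special state:

$$Q^+=Q_{M,\,M+1-J},\quad z^+=(M,j);\qquad Q^-=Q_{M+J,\,M+1},\quad z^-=(j,M).$$

For $\sigma=\pm$, let $F_\sigma$ be the stationary mean of $w$ in $Q^\sigma$, let $p_\sigma$ be the stationary probability of $z^\sigma$, and put $\delta_\sigma=Vp_\sigma$. We say that a node has *sign* $\sigma$ and *threshold* $m^*$ if

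$$L=M-j-\sigma m^*,\qquad |m^*-F|\le g.\tag{3}$$

Such a node nearly follows $Q^\sigma$, apart from one *special birth*: an $X$ at $z^+$, or a $Y$ at $z^-$. By (2) this birth has rate $Vf(\gamma(m-m^*))$. Switching it on shifts the mean of $w$ by about $\sigma\delta_\sigma$.

To average out fluctuations, divide the nodes into groups of size at least $n$, and write $\langle\cdot\rangle_a$ for the average over group $a$. Every node of $a$ has the same number of neighbours in group $b$, a fraction $\rho_{ab}$ of its degree. The network is *$\lambda$-mixing* if the following holds whenever $\rho_{ab}>0$. For any function $\psi$ on $b$, its averages over the $b$-neighbours of the nodes of $a$ differ from $\langle\psi\rangle_b$ by at most $\lambda\langle\psi^2\rangle_b^{1/2}$ in root mean square.

Suppose each group has a sign $\sigma_a$ and a threshold $m_a^*$ as in (3). Write $F_a=F_{\sigma_a}$ and $\delta_a=\delta_{\sigma_a}$. The mean field and the *activity* of the group are

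$$\bar m_a=\sum_b\rho_{ab}\langle w\rangle_b,\qquad \alpha_a=\sigma_a(\langle w\rangle_a-F_a)/\delta_a.\tag{4}$$

The process runs on the whole time axis and is either stationary or *prepared*. In the prepared case each group is given a bit $H_a$. For $t<0$ its nodes independently follow $Q^{\sigma_a}$, with the special birth added at rate $VH_a$. The dynamics (1) then starts at time zero from a product law.

**Proposition 2 (relay law).** *Let $V$ be admissible and $0<\varepsilon<1$. Take $M$ large, then any $h\in(0,g]$, then $\lambda$ small and all $\gamma$ large. There are functions $H_a\in[0,1]$ of the configuration, with $H_a=1$ if $\bar m_a>m_a^*+h$ and $H_a=0$ if $\bar m_a<m_a^*-h$, such that $\tau_a(t)=\int_{-\infty}^te^{-(t-s)}H_a(s)\,ds$ satisfies*

$$\mathbb P\big(|\alpha_a(t)-\tau_a(t)|>\eta\big)\le3e^{-c\eta^2\delta_a^2n}\qquad(\varepsilon\le\eta\le1)\tag{5}$$

*for all $t$. Here $c>0$ depends only on $V$. In the prepared case, $H_a(t)$ is the given bit for $t<0$.*

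**Two coupled groups: long-range anti-phase order.** Two relays of negative sign inhibit one another. Their anti-phase states turn out to carry almost all of the stationary measure, so they arise spontaneously from any initial condition.

**Theorem 1.** *Let $V$ be admissible and $\varepsilon>0$. There are $r,D_0,\lambda,\delta,c>0$ and $m^*$ with the following property. Take any $k$-regular bipartite network, with sides of $n$ nodes, whose biadjacency matrix has second singular value at most $\lambda k$. Set $D=D_0/k$. The parameters are then $\varepsilon$-subcritical. For large $n$, with stationary probability at least $1-e^{-cn}$, the two side averages of $w$ lie within $\varepsilon\delta$ of*

$$(m^*+\delta/2,\ m^*-\delta/2)\qquad\text{or}\qquad(m^*-\delta/2,\ m^*+\delta/2).$$

*If an automorphism exchanges the sides, the two patterns are equally likely. In that case fix $k$, let $n$ be large, and consider pairs of nodes at distance greater than $\frac12\log_kn$. Their mean covariance of $w$ exceeds $\delta^2/5$ for pairs on the same side, and is below $-\delta^2/5$ for pairs on opposite sides.*

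Such networks exist. By Friedman's theorem [13], for each $d\ge3$ and all large even $n$ there is a $d$-regular graph on $n$ vertices whose nontrivial eigenvalues have modulus at most $3\sqrt d$. For $d$ large and fixed, its bipartite double cover meets all the hypotheses. By ergodicity, that network keeps switching between the two patterns.

**Computation on a complex network.** Relays of both signs can be combined, because degree alone determines the sign and threshold of a node. All groups that are read out below have sign $+$, so their activity is $(\langle w\rangle-F_+)/\delta_+$. A group *ticks* when its activity first exceeds $2/3$ after having been below $1/3$.

**Theorem 2.** *Let $V$ be admissible and $\varepsilon>0$. There are $\varepsilon$-subcritical parameters $r,D,k_{\max}$, an integer $M$ and constants $c,C>0$ with the following property. Let $\Phi:\{0,1\}^\ell\to\{0,1\}^\ell$ have a circuit with at most $S$ gates (NOT, and two-input AND and OR), where $S\ge\ell$. Let $n\ge C\log(2S)$ be even.*

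*There is an undirected, unweighted network with at most $CSn$ nodes and degrees at most $k_{\max}$, containing a clock group and $\ell$ register groups. Each word $\xi$ has a product initial law for which the following holds up to time $e^{cn}$, with probability at least $1-e^{-cn}$. The clock first ticks before time $2$, and then at intervals between $cS$ and $CS$. At its $l$-th tick, the activities of the register are within $1/100$ of the bits of $\Phi^{l-1}(\xi)$.*

Only the wiring depends on $\Phi$. The identity map gives a memory with $2^\ell$ long-lived patterns. Bitwise negation gives a pattern that alternates with its negative.

The redundancy in this construction follows von Neumann and Pippenger [14,15]. Directing a signal through reciprocal couplings by means of a clock is the idea of Goto's parametron [16]; see also [11]. Our clock cancels back-action by doubling each cell, in the spirit of Bateman's doubling of dissipative systems [17].

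Proposition 1 does not exclude small deterministic oscillations. For volumes just above an even integer, we can show that any such motion is negligible beside the stochastic signal.

**Theorem 3.** *Fix an integer $j\ge1$ and $\varepsilon>0$. There are $\theta_0,\delta_0,C_0>0$ such that, for $V=2(j+\theta)$ with $0<\theta<\theta_0$, the conclusion of Theorem 2 holds with signal size $\delta_+\ge\delta_0$. On the same networks, with the same $r$ and $D$, every deterministic solution satisfies*

$$\limsup_{t\to\infty}\max_iV|x_i-y_i|\le C_0\theta.$$

In conclusion, discreteness gives the model of [7] long-range order, memory and programmable dynamics, arbitrarily far below its deterministic threshold. These are existence results. They require $r\gg V$, a tuned coupling and very large degrees, and the signals $\delta_\pm$ are very small. They do not cover rings, lattices or the parameter values simulated in [7]. Whether steps at frequently visited states give the same behaviour at moderate degree remains open.

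## Appendix A. Deterministic limit and linear noise approximation

*Proof of Proposition 1.* Let $\kappa=-D\Gamma$, so that $0\le2\kappa\le r$. Put $p_x=f(s_x)-\frac12$ and $p_y=f(s_y)-\frac12$. As vectors over the nodes,

$$s_x+s_y=(r-2\kappa)(x-y),\qquad s_y-s_x=r(x+y-1).$$

At an equilibrium $x-y=p_x-p_y$ and $x+y-1=p_x+p_y$. Since $f-\frac12$ is odd and increasing, the four numbers $p_y-p_x$, $s_y-s_x$, $p_x+p_y$ and $s_x+s_y$ have the same sign at each node. But $(p_y-p_x)\cdot(s_x+s_y)\le0$ by the first identity, so they all vanish.

In the variables $(x-y,\,x+y-1)$ the Jacobian is

$$\begin{pmatrix}-1&-r/4\\(r-2\kappa)/4&-1\end{pmatrix},$$

and its eigenvalues have real part $-1$. The LNA adds independent white noises of intensity $2/V$. Solving the Lyapunov equation in each eigenspace of $\kappa$ gives

$$\operatorname{Cov}(w)=V+\frac{Vr\kappa}{16+r^2-2r\kappa}=V+\frac V2\sum_{l\ge1}\Big(\frac{2r\kappa}{16+r^2}\Big)^l.$$

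The matrix in brackets has norm $D/D_c$, and its $l$-th power vanishes between nodes more than $l$ apart. This proves the second claim.

Finally, let $E_i=\log\cosh(s_x/2)+\log\cosh(s_y/2)$ at node $i$. Differentiating and using convexity,

$$\dot E_i=-s_xp_x-s_yp_y-(p_x+p_y)\,[\kappa(p_x-p_y)]_i\le-E_i+2Dk_i.$$

Hence $\limsup(|s_x|+|s_y|)\le4Dk_{\max}+3$. The third claim follows from the first identity above, because $2\kappa$ has norm at most $r/2$ on $\ell^\infty$. ∎

## Appendix B. The isolated patch

In Appendices B–D, the constants $c,C>0$ depend only on $V$. Put $e_+=(1,0)$, $e_-=(0,1)$ and $\nabla_\sigma\varphi(z)=\varphi(z+e_\sigma)-\varphi(z)$. Call $\varphi$ Lipschitz if $|\nabla_\pm\varphi|\le1$.

**Lemma 1.** *Let $P_t$ be the semigroup of any $Q_{A,B}$.*

(a) *For Lipschitz $\varphi$, $|\nabla_\sigma P_t\varphi|\le Ce^{-ct}$. Also $\nabla_+P_tw\ge1/2$ for $t\le c$.*

(b) *As $z\cdot e_\sigma\to\infty$, both $\nabla_\sigma P_tw(z)-\sigma e^{-t}$ and $\nabla_\sigma P_t\mathbf 1_z(z)$ tend to zero in $L^1(dt)$, uniformly in $A,B$.*

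(c) *The stationary mean of $w$ is strictly below $F$ for large finite $A,B$, and tends to $F$ as $A,B\to\infty$.*

(d) *As $M\to\infty$, we have $\delta_\pm\to0$ and $\delta_\pm\ge M^{-(1+o(1))M}$.*

(e) *Every bounded interval contains only finitely many inadmissible volumes.*

*Proof.* (a) Run two copies from $z$ and $z+e_\sigma$, with the same birth proposals (rate $V$ per species) and the same lifetimes. Let $\zeta_t$ count the individuals alive in only one copy. Each dies at rate one, new ones appear at rate at most $2V$, and zero is absorbing. So $\zeta$ is dominated by an $M/M/\infty$ queue started at one and stopped at zero. This queue has bounded moments and its busy period has an exponential tail. Thus $\mathbb E\zeta_t^2\le Ce^{-2ct}$, which gives the first claim. The second follows from $|\nabla_+P_tw-e^{-t}|\le2Vt$.

In particular $P_t\varphi$ converges to $\pi(\varphi)$ for a unique stationary law $\pi$. Under $\pi$, the total $x+y$ is dominated by a Poisson variable of mean $2V$.

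(b) Fix $t>0$. The $\sigma$-coordinate of the first copy is a $\mathrm{Bin}(z\cdot e_\sigma,e^{-t})$ variable plus at most a $\mathrm{Poisson}(Vt)$ number of newborns. Its largest point probability therefore tends to zero, uniformly in $A,B$. The same holds for the second copy. With (a) and dominated convergence, this proves the claim about $\mathbf 1_z$.

Let $\mathcal E$ be the event that a second unmatched individual ever appears. Adding $e_\sigma$ changes a birth rate only when the $\sigma$-coordinate takes one of three values: $j-1$, $j$, and $A-1$ or $B-1$ respectively. The extra individual survives to time $t$ with probability $e^{-t}$, independently of the first copy. Hence

$$\mathbb P(\mathcal E)\le2V\int_0^\infty e^{-t}\,\mathbb P(\text{the coordinate takes one of these values at time }t)\,dt\to0.$$

Finally, $|\nabla_\sigma P_tw(z)-\sigma e^{-t}|\le\mathbb E[\zeta_t\mathbf 1_{\mathcal E}]\le Ce^{-ct}\,\mathbb P(\mathcal E)^{1/2}$.

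(c) Let $\beta_\sigma$ be the birth rates of $P_t$, and let $\pi'$ be stationary for other bounded birth rates $\beta'_\sigma$. Differentiating $\pi'(P_t\varphi)$ gives

$$\pi'(\varphi)-\pi(\varphi)=\int_0^\infty\pi'\Big(\sum_\sigma(\beta'_\sigma-\beta_\sigma)\nabla_\sigma P_t\varphi\Big)dt.\tag{6}$$

Compare $Q_{A,B}$ with $Q_{\infty,\infty}$, taking $\varphi=w$. By (b), the right side is $-(V+o(1))$ times the $\pi'$-mass of $\{y=j,x\ge A\}\cup\{x=j,y\ge B\}$. This mass tends to zero. It is positive because $(A,j)$ is accessible from the origin.

(d) Poisson domination gives $\delta_\pm\to0$ and $\pi(0,0)\ge e^{-2V}$. Consider the paths

$$(0,0)\to(M,0)\to(M,j)\ \text{ in }Q^+,\qquad(0,0)\to(j+1,0)\to(j+1,M)\to(j,M)\ \text{ in }Q^-.$$

Each has at most $M+j+2$ unit steps, of rate at least $\min(V,1)$. Exit rates along them are at most $2V+M+j+1$. By the balance equations, each step lowers $\pi$ by a factor of at most $CM$.

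(e) Fix $j$ and regard $F$ as a function of the birth rate $V\in(0,\infty)$. For two rates $V$ and $V'$, (6) reads $\pi'(\varphi)=\pi(\varphi)+(V'-V)\pi'(T\varphi)$. By (a), $T$ maps Lipschitz functions to functions bounded by $C$. Iteration gives a convergent power series, so $F$ is analytic. Moreover $F=V[\pi(y\le j)-\pi(x>j)]\sim V$ as $V\to0$. Thus $F$ is not constant, and $2F$ is an integer at only finitely many points of $(2j,2j+2)$. ∎

## Appendix C. Groups of patches: the relay law

Construct the process by thinning birth proposals of rate $2V$ per species and node, each with an exponential lifetime. This accommodates any adapted birth rates $\beta_{i,\sigma}(t)\in[0,2V]$. The numbers $N_i(t)$ of living proposals are independent across nodes and Poisson with mean $4V$. They satisfy $X_i+Y_i\le N_i$.

Write $\|\cdot\|_q$ for the $L^q(\mathbb P)$ norm, with $1\le q\le n$. If $\mathbb Ee^{S}\le1$, then $\mathbb P(S>x)\le e^{-x}$, so $\|S_+\|_q\le q$. Consequently, for $\psi\ge0$ and $u>0$,

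$$\|\langle\psi(N)\rangle_a\|_q\le u^{-1}\big(\log\mathbb Ee^{u\psi(N)}+q/n\big).\tag{7}$$

In particular $\|\langle N\rangle_a\|_q\le C$.

**Lemma 2.** *Let a chain $Q_{A,B}$ have birth rates $\beta_\sigma$, semigroup $P_t$ and stationary law $\pi$. For Lipschitz $\varphi$,*

$$\langle\varphi\rangle_a(t)=\pi(\varphi)+\int_{-\infty}^t\sum_\sigma\big\langle(\beta_{i,\sigma}-\beta_\sigma)\nabla_\sigma P_{t-s}\varphi\big\rangle_a(s)\,ds+\mathcal M,\qquad\|\mathcal M\|_q\le C\sqrt{q/n}.\tag{8}$$

*Proof.* Apply Dynkin's formula to $s\mapsto\langle P_{t-s}\varphi\rangle_a(s)$, and send the initial time to $-\infty$ using Lemma 1(a). The martingale has jumps of size at most $C/n$. Its predictable variation $\mathcal V$ is at most

$$\frac Cn\int_{-\infty}^te^{-2c(t-s)}\big(4V+\langle N\rangle_a(s)\big)ds,$$

so $\|\mathcal V\|_q\le C/n$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb Ee^{u\mathcal M-u^2\mathcal V}\le1$ for $|u|\le cn$. Hence $\|\mathcal M_\pm\|_q\le Cu/n+q/u$ for $0<u\le cn$. Take $u=c\sqrt{qn}$. ∎

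*Proof of Proposition 2.* Fix a group $a$ and drop the indices from $\sigma,z,p,\delta$. We write $o(\delta)$ for a bound that is an arbitrarily small multiple of $\delta$ when the parameters are chosen in the stated order. All bounds are uniform in time, and norms pass under integrals by Minkowski's inequality.

*Step 1: the mean field stays near $F$.* If $N_i\le\sqrt M$ and $|m_i|\le\sqrt M$, then by (2) the rates at $i$ are within $Ve^{-\gamma}$ of those of $Q_{\infty,\infty}$. The fraction of other nodes is at most $M^{-1/2}(\langle N\rangle_a+\sum_b\rho_{ab}\langle N\rangle_b)$. Lemma 2 gives, in every group,

$$\|\langle w\rangle_a-F\|_q\le C\big(M^{-1/2}+e^{-\gamma}+\sqrt{q/n}\big).$$

Taking $q=cn$ in Markov's inequality, we get

$$\mathbb P(|\bar m_a-F|>g)\le3e^{-cn}.\tag{9}$$

*Step 2: few nodes are exceptional.* From now on let $1\le q\le\delta^2n$. Call node $i$ *exceptional* if $|\bar m_a-F|>g$, or $N_i>3M/2$, or $|m_i-\bar m_a|>h/2$. We show that each condition selects a fraction of nodes with norm $o(\delta)$.

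For the first condition, the norm is at most $3e^{-c/\delta^2}$ by (9). For the second, (7) gives the bound $2\mathbb P(N>3M/2)+\delta^2$. This is $o(\delta)$ by Lemma 1(d), because the Poisson tail is $M^{-(3/2+o(1))M}$.

For the third, truncate $w$ at $\pm U$ and apply mixing to the truncated part:

$$\langle|m_i-\bar m_a|\rangle_a\le\lambda U+2\sum_b\rho_{ab}\langle(N-U)_+\rangle_b.$$

By (7), the norm of the right side can be made smaller than any given multiple of $h\delta$. Choose first $u$ large, then $U$ large, then $\lambda$ small.

*Step 3: the rates at the other nodes.* At a node that is not exceptional, $J-1+g\le m+m^*\le J-g$ and $|m-m^*|<1/2$.

Off the line $y=j$, (2) gives $|s_x|\ge\gamma$, with the sign of $j-y$. Indeed, $s_x$ decreases in $y$. At $y=j+1$ we have $s_x/\gamma\le-L(1-\theta)/\theta+C$, and at $y=j-1$ we have $s_x/\gamma\ge2L-3M/2-C$. Likewise, off the line $x=j$ we have $|s_y|\ge\gamma$, with the sign of $x-j$. On the two lines, (3) gives

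$$s_x/\gamma=M-x+m-\sigma m^*\quad(y=j),\qquad s_y/\gamma=y-M+m+\sigma m^*\quad(x=j).$$

Thus every rate is within $Ve^{-\gamma g}$ of that of $Q^\sigma$, except for the special birth, whose rate is $Vf(\gamma(m-m^*))$.

When $|\bar m_a-m^*|\le h$, define $H$ as the mean of $f(\gamma(m_i-m^*))$ over the nodes in state $z$, or as zero if there are none. Otherwise $H$ is prescribed by the proposition. Put $G_\varphi(t)=\nabla_\sigma P_t\varphi(z)$, for the semigroup of $Q^\sigma$. Lemma 2 and Step 2 give

$$\langle\varphi\rangle_a(t)=\pi(\varphi)+V\int_{-\infty}^tG_\varphi(t-s)H(s)\langle\mathbf 1_z\rangle_a(s)\,ds+\mathcal R,\qquad\|\mathcal R\|_q\le o(\delta)+C\sqrt{q/n}.\tag{10}$$

In the prepared case, negative times contribute no error in the rates.

*Step 4: closing the equation.* Take $\varphi=\mathbf 1_z$. By Lemma 1(b) the kernel has $L^1$ norm $o(1)$. Taking the supremum over time and absorbing the integral term, we obtain

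$$\|\langle\mathbf 1_z\rangle_a-p\|_q\le o(\delta)+C\sqrt{q/n}.$$

Now take $\varphi=w$. Replace $\langle\mathbf 1_z\rangle_a$ by $p$, and then replace $G_w(t)$ by $\sigma e^{-t}$ using Lemma 1(b). After division by $\delta=Vp$,

$$\|\alpha_a-\tau_a\|_q\le\varepsilon/6+C\delta^{-1}\sqrt{q/n}.\tag{11}$$

Markov's inequality with $q=c\eta^2\delta^2n$ gives (5). If this $q$ is below one, (5) is trivial. ∎

## Appendix D. The two groups model

*Proof of Theorem 1.* We may take $\varepsilon$ as small as needed in terms of $V$. Choose $M$ large and give both sides the sign $-$. Put $\delta=\delta_-$, $m^*=F_--\delta/2$ and $h=\varepsilon\delta/2$. Choose $\lambda$ and $D_0=V\gamma$ as Proposition 2 requires, and fix $r$ by (3). Then $4Dk/r=4\theta/L\le\varepsilon$.

Define

$$u_1=1-2\tau_1,\qquad u_2=2\tau_2-1,\qquad \hat u_1=\tfrac2\delta(\langle w\rangle_1-m^*),\qquad \hat u_2=\tfrac2\delta(m^*-\langle w\rangle_2).$$

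Then $|\hat u_a-u_a|=2|\alpha_a-\tau_a|$. Each *drive* $\dot u_a+u_a$ lies in $[-1,1]$, and

$$\dot u_1+u_1=\operatorname{sign}\hat u_2\ \text{ if }|\hat u_2|>\varepsilon,\qquad\dot u_2+u_2=\operatorname{sign}\hat u_1\ \text{ if }|\hat u_1|>\varepsilon.\tag{12}$$

Let $O_t$ be the event that $u_1(t)$ and $u_2(t)$ are both at least $1/2$, or both at most $-1/2$. Following the usual strategy for metastability [18], we compare the cost of leaving this set with the cost of entering it.

Call an event *very likely* if its failure probability is exponentially small in $n$. By Fubini's theorem and Markov's inequality, a bound that is uniformly very likely at each time very likely holds on a given bounded interval, outside a set of times of any prescribed positive measure $\mu$. Changing the drive on such a set changes $u_a$ by at most $2\mu$.

*Step 1: leaving is expensive.* Suppose $u_1(0),u_2(0)\ge1/2$. Suppose also that $|\hat u_a-u_a|\le1/5$ for both $a$ on $[0,2]$, outside a set of measure $1/100$. While both $u_a\ge0.4$, the drives equal one outside that set. Hence $u_a(t)\ge0.98-e^{-t}/2$ throughout, and $O_2$ holds. The negative case is symmetric. Stationarity and (5) give

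$$\mathbb P(O_2\setminus O_0)=\mathbb P(O_0\setminus O_2)\le Ce^{-c_0\delta^2n},\tag{13}$$

where $c_0$ depends only on $V$.

*Step 2: the two variables are close.* Suppose both $|\hat u_a-u_a|\le2\varepsilon$ and $u_1-u_2>6\varepsilon$. Then $\hat u_1>\varepsilon$ or $\hat u_2<-\varepsilon$. In either case (12) gives $\frac d{dt}(u_1-u_2)\le-(u_1-u_2)$. Apply this and its mirror image on $[-\log(2/\varepsilon),0]$, with $\mu=\varepsilon/2$. It is then very likely that $|u_1(0)-u_2(0)|\le8\varepsilon$.

*Step 3: entering is cheap.* Let $\tilde{\mathbb P}$ be the law obtained by multiplying the $X$-birth rates, during $[0,\varepsilon]$ only, by $1+K\delta$ on side 1 and by $1-K\delta$ on side 2. The constant $K$ will depend only on $V$, so $K\delta<1$ for large $M$.

Lemma 2 applies under $\tilde{\mathbb P}$, and Steps 1 and 2 of Appendix C keep their conclusions. Equation (10) gains the term

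$$\pm VK\delta\int_0^{t\wedge\varepsilon}\langle f(s_x)\nabla_+P_{t-s}\varphi\rangle_a(s)\,ds\qquad(t\ge0),$$

which is bounded by $CK\delta\varepsilon$. The bound on $\|\langle\mathbf 1_z\rangle_a-p\|_q$ thus grows by $CK\delta\varepsilon$, at positive times only. This feeds at most $CK\delta\varepsilon t$ into the equation for $\langle w\rangle_a(t)$. As in (11), it is therefore very likely, at each $t\in[0,2]$, that

$$|\hat u_a-u_a-\Pi_a|\le2\varepsilon+C_1K\varepsilon t,\qquad\Pi_a(t)=2VK\int_0^{t\wedge\varepsilon}\langle f(s_x)\nabla_+P_{t-s}w\rangle_a\,ds.$$

Nodes with $N_i=0$ and $|m_i|\le\sqrt M$ have $f(s_x)\ge1/2$. They very likely form a fraction at least $e^{-4V}/2$ of each side. By Lemma 1(a), it is very likely that $\Pi_a(t)\ge c_1K\varepsilon$ for $\varepsilon\le t\le c$.

Set $t_1=\min(1,c,c_1/(2C_1))$ and $K=24/c_1$. Then, very likely and outside a set of times of measure $\varepsilon/4$,

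$$\hat u_a\ge u_a+10\varepsilon\ \text{ on }[\varepsilon,t_1],\qquad\hat u_a\ge u_a-C\varepsilon\ \text{ on }[t_1,2].$$

Let $E_+=\{u_1(0)+u_2(0)\ge0\}$. On $E_+$, Step 2 and $|\dot u_a|\le2$ give $u_a(\varepsilon)\ge-6\varepsilon$. Put $v(t)=1-(1+6\varepsilon)e^{-(t-\varepsilon)}$. For small $\varepsilon$, we have $v-\varepsilon\ge-7\varepsilon$ on $[\varepsilon,t_1]$ and $v-\varepsilon\ge t_1/2$ on $[t_1,2]$.

As long as both $u_a\ge v-\varepsilon$, the drives therefore equal one outside the excluded times. That in turn gives $u_a\ge v-\varepsilon/2$. By continuity this bound holds up to time $2$. Hence $\tilde{\mathbb P}(E_+\setminus O_2)$ is exponentially small.

*Step 4: comparing the costs.* By Girsanov's formula, the density of $\tilde{\mathbb P}$ with respect to $\mathbb P$, on trajectories of the network, has second moment at most $\exp(2nVK^2\delta^2\varepsilon)$. The two laws agree up to time zero. By Cauchy–Schwarz and (13),

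$$\mathbb P(E_+\setminus O_0)\le\tilde{\mathbb P}(E_+\setminus O_2)+C\exp\big((VK^2\varepsilon-c_0/2)\delta^2n\big).$$

This is exponentially small once $\varepsilon<c_0/(2VK^2)$. The opposite tilt handles the complement of $E_+$. So $O_0$ is very likely.

Repeat Step 1 on an interval of length $\log(1/\varepsilon)$, with $\mu=\varepsilon/2$, and use (5). It is then very likely that $\hat u_1$ and $\hat u_2$ are both within $4\varepsilon$ of $1$, or both within $4\varepsilon$ of $-1$. After renaming $\varepsilon$, this is the first assertion.

An automorphism exchanging the sides exchanges the two patterns. The side averages have bounded fourth moments. Their variances are therefore $(1+O(\varepsilon))\delta^2/4$ and their covariance is $-(1+O(\varepsilon))\delta^2/4$, up to terms that vanish as $n\to\infty$. These quantities are averages of uniformly bounded covariances between nodes. Pairs within distance $\frac12\log_kn$ form a fraction at most $k/\sqrt n$ of all pairs and may be dropped. ∎

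## Appendix E. Boolean dynamics on a complex network

### Realizing a reciprocal threshold network

Consider units $a$ with signs $\sigma_a$, thresholds $\vartheta_a$ and weights $W_{ab}=W_{ba}\ge0$. Assume that the weights and thresholds come from a fixed finite list, and that $0<\sum_bW_{ab}\le10^4$. We realize the dynamics

$$\dot\tau_a=-\tau_a+H_a,\qquad H_a=\begin{cases}1,&I_a>0.1,\\0,&I_a<-0.1,\end{cases}\qquad I_a=\sum_bW_{ab}\sigma_b\tau_b-\vartheta_a,\tag{14}$$

with $H_a\in[0,1]$ otherwise.

Take $M$ large enough for Proposition 2 with accuracy $10^{-6}$. Put $\Sigma_a=\sum_bW_{ab}/\delta_b$, and aim for

$$\rho_{ab}=\frac{W_{ab}}{\delta_b\Sigma_a},\qquad m_a^*=\sum_b\rho_{ab}F_b+\frac{\vartheta_a}{\Sigma_a}.$$

By Lemma 1(c,d), $m^*_a\to F$ as $M\to\infty$, so (3) defines $L_a$. By (4),

$$\Sigma_a(\bar m_a-m_a^*)=\sum_bW_{ab}\sigma_b\alpha_b-\vartheta_a.$$

Choose $h$ with $\Sigma_ah\le0.01$ for all $a$. Then (14) holds whenever all $|\alpha_b-\tau_b|\le2\cdot10^{-6}$. This remains true if $\rho_{ab}$ and $L_a$ are slightly perturbed.

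The numbers $E_{ab}=W_{ab}/(\delta_a\delta_b)$ and $v_a=L_a\sum_bE_{ab}$ take finitely many values. Approximate the nonzero ones by rationals, keeping $E$ symmetric, and multiply all of them by a common denominator. Let group $a$ consist of $v_a$ copies of $\{1,\dots,n\}$.

Take a large integer $K$ such that each $d=KE_{ab}/(v_av_b)$ is an integer. For $E_{ab}>0$, including the case $a=b$, choose a $d$-regular graph on $\{1,\dots,n\}$ by Friedman's theorem. Join a node of $a$ to a node of $b$ whenever their labels are adjacent in that graph. The resulting network is simple, and it is $\lambda$-mixing for large $K$.

A node of $a$ has $KE_{ab}/v_a$ neighbours in $b$. With $D=\theta r/K$, the values of $\rho_{ab}$ and $L_a$ are therefore the desired ones, up to the rational approximation. Finally, take $r$ large, so that all $\gamma$ are large. Then $4Dk_{\max}/r=4\theta/\min_aL_a\le\varepsilon$, provided $M$ was large enough. None of these choices depends on the number of units or on $n$.

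It remains to control $\alpha_a-\tau_a$ at all times. Apply (5) on a time grid of mesh $1/n$. In one mesh interval $\tau_a$ moves by at most $1/n$. The numbers of proposals that appear and expire in the group are Poisson with mean $4Vv_a$, so their sum exceeds $10^{-7}\delta_an$ with probability at most $e^{-n}$ for large $n$. A union bound now gives new constants $c,C$ for which the following holds. With $O(S)$ units and $n\ge C\log(2S)$, (14) is valid throughout $[0,e^{cn}]$ with probability at least $1-e^{-cn}$. Preparation sets each $\tau_a(0)$ to any chosen bit.

### The clock

Take $R\ge120$ cells on a ring. Cell $c$ consists of two units $c^+$ and $c^-$, with the indicated signs. Its *output* is $c^+$, except that the output of cell $R$ is $R^-$. Join each output to both units of the next cell, with weight $2500$. All thresholds are $1250$, except in cell 1, where they are $-1250$. Each unit may also be joined to one gate, with weight at most $9.5$. Start all these units at zero.

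Unroll the ring by setting $u_\nu^\pm=\tau_{\nu^\pm}$ for $1\le\nu\le R$, and $u^\pm_{\nu+R}=1-u^\pm_\nu$ for all integers $\nu$. Write $u_\nu$ for the output, and put $\Delta_\nu=|u_\nu^+-u_\nu^-|$. The back-action of cell $\nu+1$ on its predecessor has modulus $2500\Delta_{\nu+1}$. Say that $\nu$ is *rising* when $\dot u^\pm_\nu=1-u^\pm_\nu$. By (14),

$$\nu\text{ is rising whenever }\ u_{\nu-1}>0.504+\Delta_{\nu+1}.\tag{15}$$

**Lemma 3.** *There are times $0=t_1<t_2<\cdots$, with gaps in $[0.66,0.73]$, such that $\nu$ is rising on $[t_\nu+0.05,\,t_{\nu+R}]$. For $1-R\le\nu\le0$, we have $u^\pm_\nu=1$ until $t_{\nu+R}$.*

*Proof.* Let $t_{\nu+1}$ be the first time after $t_\nu$ at which $u_\nu=0.49$. Assume inductively that the lemma holds up to $t_\nu$, and that at this time

$$u_{\nu-1}\ge0.49,\qquad u_l\ge0.7\ \ (\nu-R\le l\le\nu-2),\qquad\Delta_l\le0.06\ \text{ for all }l.$$

This is true for $\nu=1$. Since $R\ge120$, both units of each of the indices $\nu-R$, $\nu-R+1$ and $\nu-R+2$ are then within $0.005$ of one.

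Until $t_{\nu+1}$, the indices $\nu-R+1,\dots,\nu-1$ keep rising, as long as $\Delta_\nu\le0.1$. For the first of them, (15) holds because $u_{\nu-R}=1-u_\nu\ge0.51$ and $\Delta_{\nu-R+2}\le0.005$. Each of the others has a predecessor at $0.7$ or above. These conditions persist, because rising increases $u_l$ and decreases $\Delta_l$.

During the first $0.05$ units of time, both $u^\pm_\nu$ stay at most $0.055$, while $u_{\nu-1}$ passes $0.51$. Since $\Delta_{\nu+1}=\Delta_{\nu-R+1}\le0.005$, index $\nu$ rises from then on. In particular $\Delta_\nu\le0.055$ throughout. The gap lies between $\log(0.995/0.51)>0.66$ and $0.05+\log(1/0.51)<0.73$. At its end $u_{\nu-1}\ge1-0.51e^{-0.66}>0.7$, which closes the induction. ∎

### The gates

*Proof of Theorem 2.* Carry every bit together with its complement. This turns the circuit into one made of AND, OR and identity gates. Extra identity gates reduce every fan-out to at most two, counting output wires. Let $S'=O(S)$ be the number of gates, including $2\ell$ identity gates for the inputs.

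Take $R=120S'$. Divide the $2R$ indices of a clock period into $6S'$ slots, with slot $i$ starting at $\nu=40i+1$. Place one gate per slot as follows:

- the circuit, in topological order, in slots $[0,S')$;
- identity gates copying its $2\ell$ outputs, in slots from $[2S',3S')$;
- a second layer copying the first, in slots from $[4S',5S')$.

The second layer feeds the input gates of the next period. It is prepared with $\xi$ and its complement, and its uncomplemented half is the register. All other gates start at zero. Every wire advances by at least one slot and by fewer than $3S'$ slots.

A gate is a unit of sign $+$, threshold $10$ and self-weight $12$. Every wire has weight one. Put $\chi=3/2$ for AND gates and $\chi=1/2$ for the others.

Suppose the slot of a gate starts at index $\nu$, which corresponds to cell $c$. In the first half of the period, join the gate to $c^+$ and $(c+20)^-$. In the second half, join it to $c^-$ and $(c+20)^+$. These links have weight $10-\chi$, and no clock unit is used twice. The input of the gate is

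$$I=12\tau+\sum_{\text{wires}}\tau_b+(10-\chi)\psi-10,$$

where $\psi$ is one of the $u^\pm_\nu$ minus one of the $u^\pm_{\nu+20}$. The sum has at most four terms. By Lemma 3:

- $\psi\ge0.99$ on $[t_\nu+6,\,t_{\nu+20}]$, an interval longer than $7$;
- $\psi\ge-0.01$ on $[t_\nu,\,t_{\nu+R}]$;
- $|\psi|\le0.01$ on $[t_{\nu+40},\,t_{\nu+R}]$.

The same bounds hold for $-\psi$, with $\nu\pm R$ in place of $\nu$.

We claim that $\tau\le0.001$ on $[t_{\nu-R+20},t_\nu]$, and that $\tau$ is within $0.001$ of the correct logical value on $[t_{\nu+20},t_{\nu+R}]$. An interval that would begin before time zero is understood to begin at zero, where the claim holds by preparation. We argue by induction over the slots.

*Reset.* While $\psi\le-0.99$, we have $I\le16-8.4-10<-0.1$. This lasts longer than $7$, so $\tau$ falls below $0.001$. Afterwards, until $t_\nu$, we have $I\le0.012+4+0.1-10$, so $\tau$ stays below $0.001$.

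*Evaluation.* By the bounds on the advance of a wire, the predecessors hold their values on $[t_\nu,t_{\nu+40}]$, while the successors are at most $0.001$. If the correct value is zero, then $I\le0.016-0.5$ throughout, and the gate stays off. If it is one, then $I\ge0.498-0.095$ while $\psi\ge0.99$, so $\tau(t_{\nu+20})\ge0.999$.

*Holding.* Until $t_{\nu+R}$, a gate with value one has $I\ge12(0.999)-0.1-10>0.1$. On $[t_{\nu+40},t_{\nu+R}]$, a gate with value zero has $I\le0.012+4+0.1-10<-0.1$.

This proves the claim. Each period therefore applies $\Phi$ once, and lasts a time between $1.32R$ and $1.46R$. Take $1^+$ as the clock group. It ticks once per period, within $1.2$ time units of the start of slot zero. At that moment the register is holding the current word. ∎

### Volumes just above an even integer

*Proof of Theorem 3.* In our networks $Dk_{\max}\ge1$ and every $L\ge1$. Proposition 1 therefore bounds $\limsup|x_i-y_i|$ by $14Dk_{\max}/r\le14\theta$. It remains to choose $M$ independently of $\theta$, since the proof of Lemma 1(d) then bounds $\delta_+$ from below.

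At fixed $j\ge1$, all estimates above are uniform in $0<\theta\le1/2$, provided $g$ is bounded below. By (6), $F$ has a limit $F_*$ as $\theta\to0$. If $2F_*\notin\mathbb Z$, we are done.

If $2F_*\in\mathbb Z$, we shift the mean field. Give every group $a$ a companion group $a'$, joined only to $a$ and receiving half of its edges. In the construction, this means setting $E_{aa'}=\sum_{b\ne a'}E_{ab}$ and including it in the formulas for $v_a$ and $v_{a'}$. Companions have $L=L_0$, where $L_0$ is large, is fixed before $M$, and satisfies $L_0+j-F_*\in\mathbb Z+\frac14$.

Put $A=\lceil L_0+j+F_*\rceil$ and $B=\lceil L_0+j-F_*\rceil$. By (2), a companion node with $|m_i-F_*|\le1/8$ and $N_i\le1/\theta$ has the rates of $Q_{A,B}$ up to $Ve^{-\gamma/10}$. Let $F_0$ be the stationary mean of $w$ for this chain. By Lemma 1(c) and continuity in $V$, the number $F'=(F+F_0)/2$ has $2F'$ bounded away from $\mathbb Z$ for small $\theta$. Define $J$, $g$ and the constraint in (3) with $F'$ in place of $F$.

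The estimate on $\|\langle w\rangle_a-F\|_q$ in Step 1 of Appendix C still holds for the original groups, since it uses only the bounds $|w_i|\le N_i$ on their neighbours. The mean field of a companion is therefore within $1/16$ of $F_*$, except with probability $3e^{-cn}$. Lemma 2 and the mixing bound of Step 2 give

$$\|\langle w\rangle_{a'}-F_0\|_q\le o(1)+C\sqrt{q/n},\tag{16}$$

where $o(1)$ vanishes as $\theta,\lambda\to0$ and $\gamma\to\infty$ at fixed $M$. Hence (9) holds for the original groups with $F'$ in place of $F$. Steps 2–4 use $F$ only through (9), (3) and the definitions of $J$ and $g$. So Proposition 2 holds for these groups.

Replace each target threshold $m^*_a$ by $(m^*_a+F_0)/2$, which tends to $F'$ as $M\to\infty$, and halve $h$. The difference between mean field and threshold is then half its former expression, plus $(\langle w\rangle_{a'}-F_0)/2$. By (16) and the same time grid, the last term stays below $10^{-3}/\Sigma_a$ up to time $e^{cn}$, except with exponentially small probability. Thus (14) holds again, and the clock and the gates work as before. ∎

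## References

1. A. J. McKane and T. J. Newman, Phys. Rev. Lett. **94**, 218102 (2005).
2. T. Butler and N. Goldenfeld, *Fluctuation-driven Turing patterns*, arXiv:1011.0466.
3. M. Asllani, F. Di Patti and D. Fanelli, *Stochastic Turing patterns on a network*, arXiv:1204.1475.
4. Y. Togashi and K. Kaneko, Phys. Rev. Lett. **86**, 2459 (2001).
5. C. Van den Broeck, J. M. R. Parrondo and R. Toral, Phys. Rev. Lett. **73**, 3395 (1994).
6. V. Buendía et al., *Jensen's force and the statistical mechanics of cortical asynchronous states*, arXiv:1901.08355.
7. C. Zankoc, D. Fanelli, F. Ginelli and R. Livi, *Intertangled stochastic motifs in networks of excitatory-inhibitory units*, arXiv:1703.04117.
8. D. Fanelli, F. Ginelli, R. Livi, N. Zagli and C. Zankoc, Phys. Rev. E **96**, 062313 (2017).
9. F. Di Patti, D. Fanelli and P. Rosi, *Noise seeded oscillators: on the role of demographic fluctuations in a multi-populations model*, arXiv:2606.19181.
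10. D. Soloveichik, M. Cook, E. Winfree and J. Bruck, Nat. Comput. **7**, 615 (2008).
11. J. Šíma and P. Orponen, Neural Comput. **15**, 693 (2003).
12. M. Ríos Wilson and G. Theyssier, *On symmetry versus asynchronism: at the edge of universality in automata networks*, arXiv:2105.08356.
13. J. Friedman, Mem. Amer. Math. Soc. **195**, no. 910 (2008).
14. J. von Neumann, in *Automata Studies* (Princeton University Press, 1956), p. 43.
15. N. Pippenger, in *Proc. 26th IEEE Symposium on Foundations of Computer Science* (1985), p. 30.
16. E. Goto, Proc. IRE **47**, 1304 (1959).
17. H. Bateman, Phys. Rev. **38**, 815 (1931).
18. M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems* (Springer, 1984).
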